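\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Dynamics meets Linear MDPs: Dimension-Free
Polylogarithmic Regret, With or Without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storage devices, inventories and vehicles must respect hard limits while
reacting to an environment that is difficult to model. Al~Makdah, Kosut,
Sankar and Zou describe such an environment by a linear Markov process with
$d$ known features and an unknown kernel, and they treat the unconstrained
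linear-quadratic case. We allow hard convex constraints on the state and input,
and arbitrary Lipschitz convex costs. The optimal policy is then nonlinear and
in general has no finite parametrization. We give learners that compete with
this policy and never violate a constraint. Over $L$ episodes of length $T$,
the regret is $O(T\sqrt{dL})$ for convex costs, which is optimal, and
$O(dT\log^2L)$ for strongly convex costs, which is optimal up to one logarithm.
Along a single trajectory of length $T$ with a time-invariant kernel, the
regret for strongly convex costs is $O(d^3\log^2T)$, with no assumption of
mixing, ergodicity or excitation. The bounds do not involve the dimension of
the state or input, or the number of constraints. They require the state set to
be controlled invariant with a margin, and we show that invariance alone is not
enough. The results are statistical: the running time is exponential in the
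horizon.
\end{abstract}

\section{Introduction}
Many engineered systems are easy to model but operate in surroundings that are
not. A battery follows a simple balance equation, while the net load it serves
depends on weather and human behavior. The same split appears in inventories
facing demand and in vehicles facing traffic. Each of these systems also has
hard limits. A battery cannot be charged beyond its capacity or discharged
below zero, and these limits are the main reason it has to plan ahead.

Al~Makdah, Kosut, Sankar and Zou \cite{source} proposed a model for this split.
A known linear plant of dimension $n$ is placed next to an exogenous Markov
process whose unknown kernel is linear in $d$ known features, as in a linear
Markov decision process (MDP) \cite{jin}. With a quadratic cost and no
constraints, the value function has $d(n+1)$ unknown parameters per stage. They
fit these by least-squares value iteration (LSVI) and report regret
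$\widetilde O(T\sqrt{dL})$ over $L$ episodes of length $T$. Their bound also
depends on $n$ and on the smallest eigenvalue of a feature covariance.

Constraints remove the structure on which this approach rests. The value
function becomes an unknown convex function on $\real^n$. One cannot simply
solve a convex program in a fitted model, because least squares gives some
observations negative weight, so the fitted value function need not be convex.
Section~\ref{sec:examples} shows that this can make LSVI fail. A further
difficulty is that a device in service is never reset, and its environment may
mix slowly or not at all.

We show that polylogarithmic regret is possible despite these obstacles. We
learn neither a value function nor a model. Instead we improve a \emph{plan},
which assigns a state and an input to every possible history of the
environment. The linear Markov property turns a few observed transitions into a
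gradient estimate at all histories at once. A tracking law then converts the
plan into a controller that satisfies the constraints exactly.

\subsection{Related work}
\paragraph{Online and constrained control}
For known unconstrained plants, polylogarithmic regret against linear policies
holds with strongly convex costs and independent noise \cite{ahs}, and with
quadratic costs and adversarial noise \cite{fs}. Under constraints,
\cite{ldl,an} obtain square-root regret against linear or disturbance-action
policies. Those works allow adversarial costs, which we do not, but their
benchmarks need not contain the optimal constrained policy. Our margin
assumption is a form of set contractivity \cite{blanchini}, and our tracking
law is in the spirit of interpolating control \cite{nguyen}. The separation of
learning a reference from tracking it also appears in \cite{xu}.

\paragraph{Reinforcement learning with known endogenous dynamics}
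Square-root rates are known for tabular models \cite{wei,maran}, for finitely
many controlled states with independent contexts \cite{pla}, and for finitely
many exogenous states with linearly representable values \cite{liang}. Faster
rates under stability, growth or margin conditions are studied in
\cite{dw,wbg}. Finite Markov chains can be \emph{predicted} from one trajectory
without a spectral gap \cite{hjw}. We know of no earlier bound for
\emph{controlling} a constrained plant in a linear Markov environment that is
polylogarithmic and free of the plant dimension, with or without resets.

\paragraph{Multistage stochastic optimization}
The closest algorithms are the first-order methods of Lan and Zhou \cite{lz}
and of Zhang and Jaillet \cite{zj}, which take gradient steps on a scenario
tree. They need conditional samples of the future at the nodes they visit. Our
learners see only realized paths, and may never see the same environment state
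twice. We also borrow exact penalization of the dynamics \cite{zs}, the
splitting of regret over the nodes of a tree \cite{cfr}, follow-the-leader on
quadratic lower bounds \cite{hak}, the exchangeability argument for leverage
scores \cite{fw}, and determinant doubling \cite{aps}. It was shown in
\cite{ssss} that gradient methods can learn convex problems for which uniform
convergence fails.

\subsection{Contributions}
\begin{itemize}
\item We reduce constrained control to convex optimization over plans, with
constants independent of the horizon and with no constraint violation
(Theorems~\ref{thm:plan} and~\ref{thm:track}).
\item In the episodic protocol of \cite{source}, we determine the minimax
dependence of the regret on $d$, $T$ and $L$. The result is tight up to a
constant for convex costs, and up to one logarithm for strongly convex costs
(Theorems~\ref{thm:episodic} and~\ref{thm:lower}).
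\item We prove polylogarithmic regret along one trajectory of an arbitrary
time-invariant linear Markov process (Theorem~\ref{thm:single}). The low rank
of the kernel takes the place of mixing.
\item We show that without a margin the regret can be linear for a number of
episodes proportional to $n$, even when $d=1$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem formulation}
The plant and the environment evolve for $t=0,\dots,T-1$ as
\begin{align}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w(s_{t+1}),\qquad s_{t+1}\sim\PP_t(\cdot\,|\,s_t).
\end{align}
Here $x_t\in\real^n$, $u_t\in\real^m$, and $s_t$ lies in a standard Borel space
$\mc S$. Both states are observed. The matrices $A,B$ and the function $w$ are
known; the dynamics of \cite{source} have $w=0$. All functions are Borel, and
all norms are Euclidean or spectral.

The state and input must stay in compact convex sets $\mc X$ and $\mc U$. Let
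$D$ be the diameter of $\mc X\times\mc U$. Write $y=(x,u)$ and $E=[A\ \ B]$,
and define the compact convex sets
\begin{align*}
\mc Z=\{z:\ z+w(s)\in\mc X\text{ for all }s\in\mc S\},\qquad
\mc Y=\{y\in\mc X\times\mc U:\ Ey\in\mc Z\}.
\end{align*}
The pair $(x_0,s_0)$ has an unknown law on $\mc X\times\mc S$. A policy chooses
$u_t$, possibly at random, from the history $h_t=(x_0,s_0,\dots,s_t)$. It is
\emph{safe} if $y_t\in\mc Y$ for every $t<T$ and every history. The optimal
cost is
\begin{align*}
V^*=\inf_{\text{safe policies}}\ \E\sum_{t=0}^{T-1}c_t(y_t,s_t).
\end{align*}

\begin{assumption}{\bf\emph{(Linear Markov process)}}\label{as:lin}
$\PP_t(\cdot\,|\,s)=\phi(s)^\T\mu_t(\cdot)$, where $\phi:\mc S\to\real^d$ is
known and $\mu_t$ is an unknown vector of finite signed measures.
\end{assumption}

\begin{assumption}{\bf\emph{(Convex cost)}}\label{as:cost}
The costs $c_t$ are known and bounded. There are $\alpha\ge0$, $G>0$ and
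subgradients with $\|\nabla c_t\|\le G$ such that, for all
$y,y'\in\mc X\times\mc U$ and $s\in\mc S$,
\begin{align}\label{eq:convex}
c_t(y',s)\ge c_t(y,s)+\ip{\nabla c_t(y,s)}{y'-y}+\tfrac\alpha2\|y'-y\|^2 .
\end{align}
\end{assumption}

\begin{assumption}{\bf\emph{(Invariance margin)}}\label{as:margin}
There are $\delta>0$ and a known map $u^\circ:\mc X\to\mc U$ such that, for
every $x\in\mc X$, the ball of radius $\delta$ around $Ax+Bu^\circ(x)$ lies in
$\mc Z$.
\end{assumption}

The costs may be nonsmooth and $A$ may be unstable. By \eqref{eq:convex}, each
$c_t(\cdot,s)$ is $G$-Lipschitz. Adding \eqref{eq:convex} to the same
inequality with $y,y'$ exchanged gives $\alpha D\le2G$. Our bounds use the
constants
\begin{align*}
\kappa=1+6\|A\|D^2/\delta^2,\qquad \Gamma=G+\kappa G(1+\|E\|).
\end{align*}
The learner faces $L$ independent episodes, and its regret is
\begin{align*}
\mc R(L,T)=\E\sum_{\ell=1}^L\sum_{t=0}^{T-1}c_t(y^\ell_t,s^\ell_t)-LV^* .
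\end{align*}
Thus $\mc R(1,T)$ is the regret along a single trajectory.

\begin{remark}{\bf\emph{(Process noise)}}
Bounded independent process noise with an unknown law is included, provided
the margin holds. It can be appended to $s_{t+1}$ without changing $\phi$ or
$d$.
\end{remark}

\begin{remark}{\bf\emph{(Meaning of dimension-free)}}
As usual in convex optimization, the term means that $n$ and $m$ do not appear
once the norms $G,D,\|E\|$ and the parameters $\alpha,\delta$ are fixed. In a
particular family of plants these quantities may themselves vary with $n$.
\end{remark}

\section{Main results}
We first rewrite the control task as an optimization over plans. We then
describe how to learn a plan, with and without resets, and how to execute it
safely. The last subsection gives upper and lower bounds on the regret.

\subsection{Representation by plans}
A \emph{plan} $\psi$ assigns a point $\psi(h)=(\psi_x(h),\psi_u(h))\in\mc Y$ to
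every history $h=h_t$ with $t<T$. It need not obey \eqref{eq:system}. Its
\emph{defect} is
\begin{align*}
e(h_0)=\psi_x(h_0)-x_0,\qquad e(h_t)=\psi_x(h_t)-E\psi(h_{t-1})-w(s_t).
\end{align*}
Its \emph{costate} is $p(h)=\kappa G\,e(h)/\|e(h)\|$, with $p(h)=0$ if $e(h)=0$
or if $h$ lies beyond the last stage. Define
\begin{align}
J(\psi)&=\E\sum_{t=0}^{T-1}\Big[c_t(\psi(h_t),s_t)+\kappa G\|e(h_t)\|\Big],
\label{eq:J}\\
g_\psi(h_t)&=\nabla c_t(\psi(h_t),s_t)+\begin{bmatrix}p(h_t)\\0\end{bmatrix}
-E^\T\!\int p(h_t,s')\,\PP_t(ds'|s_t).\label{eq:g}
\end{align}

\begin{theorem}{\bf\emph{(Plan representation)}}\label{thm:plan}
Under Assumptions~\ref{as:cost} and~\ref{as:margin}, $J$ is convex,
$\inf_\psi J(\psi)=V^*$, and $\|g_\psi\|\le\Gamma$. For any plans $\psi,\psi'$,
\begin{align}\label{eq:split}
J(\psi)-J(\psi')\le\E\sum_{t=0}^{T-1}\Big[\ip{g_\psi(h_t)}{\psi(h_t)-\psi'(h_t)}
-\tfrac\alpha2\|\psi(h_t)-\psi'(h_t)\|^2\Big].
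\end{align}
\end{theorem}

Appendix~\ref{app:plan} contains the proof. The theorem has two consequences.
First, we may run a separate online learner at every history. Their regrets are
averaged in \eqref{eq:split}, so no union bound over histories or plant states
is needed. Second, the only unknown term in \eqref{eq:g} is the conditional
mean of the next costate. By Assumption~\ref{as:lin},
\begin{align}\label{eq:transfer}
\phi(s)=\sum_ia_i\phi(s_i)\quad\Longrightarrow\quad
\PP_t(\cdot\,|\,s)=\sum_ia_i\PP_t(\cdot\,|\,s_i).
\end{align}
This mean can therefore be estimated from transitions out of other states.
Negative weights do no harm, because we estimate a gradient of the true convex
objective.

\subsection{Learning a plan from observed transitions}
For a list $\mc D$ of weighted states $(a_i,s_i')$, let $\hat g_\psi(h;\mc D)$
be \eqref{eq:g} with the integral replaced by $\sum_ia_i\,p(h,s_i')$. Fix
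$y^\circ\in\mc Y$. Each history keeps its own sequence
\begin{align}\label{eq:update}
v_1=v_2=y^\circ,\qquad
v_{j+2}=\Pi_{\mc Y}\Big(\frac1{\sigma_j}\sum_{i=1}^j
\big[(\sigma_i-\sigma_{i-1})v_i-\hat g_i\big]\Big).
\end{align}
Here $\Pi_{\mc Y}$ is the Euclidean projection. The estimates $\hat g_j$ and the
numbers $0=\sigma_0<\sigma_1\le\sigma_2\le\cdots$ are specified in
Algorithms~\ref{alg:episodic} and~\ref{alg:single}.

We say that vectors $\phi_i$ \emph{cover} $\phi$ if
$\phi\phi^\T\preceq\Lambda:=\sum_i\phi_i\phi_i^\T$. In that case the
least-squares weights $a_i=\phi^\T\Lambda^+\phi_i$ satisfy
\begin{align}\label{eq:cover}
\sum_ia_i\phi_i=\phi,\qquad \sum_ia_i^2\le1 .
\end{align}
In Algorithm~\ref{alg:episodic}, each history waits until new data cover its
feature, and uses those data to evaluate the plans it played earlier.

\begin{algorithm}
\caption{Learning over episodes}\label{alg:episodic}
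\begin{algorithmic}[1]
\Statex \emph{At each history $h$, with stage $t$ and last state $s$:}
\State Split the episodes into consecutive nonempty batches
$\mc B_1,\mc B_2,\dots$ of sizes $n_1,n_2,\dots$. A batch closes as soon as its
features $\phi(s^i_t)$ cover $\phi(s)$.
\State Set $\psi^\ell(h)=v_j$ for $\ell\in\mc B_j$.
\State When $\mc B_{j+1}$ closes, form
$\mc D=\{(a_i,s^i_{t+1}):i\in\mc B_{j+1}\}$ with the weights \eqref{eq:cover},
and set $\hat g_j=\sum_{\ell\in\mc B_j}\hat g_{\psi^\ell}(h;\mc D)$.
\State Compute $v_{j+2}$ by \eqref{eq:update}, with
$\sigma_j=\alpha\sum_{i\le j}n_i$ if $\alpha>0$ and
$\sigma_j=(\Gamma/D)(\sum_{i\le j}n_i^2)^{1/2}$ if $\alpha=0$.
\Statex \emph{In episode $\ell$, track $\psi^\ell$ with the law
\eqref{eq:track}.}
\end{algorithmic}
\end{algorithm}

On one trajectory, waiting does not work: a feature direction may disappear for
a long time, and each outcome determines the next feature.
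Algorithm~\ref{alg:single} therefore retains only nonadjacent transitions and
processes them in random order. It plans one segment of time at once. The
histories of a segment that starts at $\tau$ are the possible continuations
$(s_\tau,\dots,s_t)$ for which $t$ still belongs to the segment. In planning,
the defect at time $\tau$ and the costate beyond the segment are set to zero.
The constant $R_\mu$ is defined in Theorem~\ref{thm:single}.

\begin{algorithm}
\caption{Learning along one trajectory ($\alpha>0$)}\label{alg:single}
\begin{algorithmic}[1]
\State Toss fair coins $\omega_0,\dots,\omega_T$. Let
$\mc I=\{i<T:\omega_i=1,\ \omega_{i+1}=0\}$,
$\mc I_t=\{i\in\mc I:i\le t-2\}$ and
$\Lambda_t=R_\mu^{-2}I_d+\sum_{i\in\mc I_t}\phi(s_i)\phi(s_i)^\T$.
\State Split $0,\dots,T-1$ into consecutive segments. One that starts at $\tau$
lasts while $\det\Lambda_t\le2\det\Lambda_\tau$.
\For{each segment start $\tau$}
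\State Give each $i\in\mc I_\tau$ a fresh independent label, uniform on
$\{1,\dots,2T\}$.
\For{$k=1,\dots,T$, at each history $h$ of the segment, with last state $s$,}
\State Set $\psi^k(h)=v_k$ by \eqref{eq:update}, and set $\sigma_k=\alpha k/2$.
\State With $a_i=\phi(s)^\T\Lambda_\tau^{-1}\phi(s_i)$, set
$\hat g_k=\hat g_{\psi^k}\big(h;\{(2Ta_i,s_{i+1}):i\text{ has label }k\}\big)$.
\EndFor
\State Use $\bar\psi=T^{-1}\sum_k\psi^k$ as the reference during this segment.
\EndFor
\Statex \emph{Track the concatenated reference with the law \eqref{eq:track}.}
\end{algorithmic}
\end{algorithm}

\begin{remark}{\bf\emph{(Computation)}}
Plans are evaluated only on demand. An update at $h$ refers to earlier plans at
$h$, at its parent, and at its extensions by recorded states. Each input thus
takes finitely many projections and subgradient evaluations, but their number
can be exponential in $T$. For the unconstrained quadratic problem, the closed
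form of \cite{source} is far cheaper.
\end{remark}

\subsection{Constraint satisfaction}
Suppose a reference $\bar y_t=(\bar x_t,\bar u_t)\in\mc Y$ is revealed at each
time $t$. Let $\hat x_0=x_0$, $\hat x_t=E\bar y_{t-1}+w(s_t)$ and
$e_t=\bar x_t-\hat x_t$. With $\varepsilon=\delta/(2D)$ and $\theta_{-1}=0$,
apply
\begin{align}\label{eq:track}
\theta_t=\min\Big\{1,\ \frac{\theta_{t-1}}{1+\varepsilon}
+\frac{2\|A\|\|e_t\|}{\delta}\Big\},\qquad
r_t=\hat x_t+\frac{x_t-\hat x_t}{\theta_t},\qquad
u_t=(1-\theta_t)\bar u_t+\theta_tu^\circ(r_t).
\end{align}
If $\theta_t=0$, take $r_t=\hat x_t$.

\begin{theorem}{\bf\emph{(Safe tracking)}}\label{thm:track}
Under Assumption~\ref{as:margin}, for every reference and every path of the
environment, the law \eqref{eq:track} is well defined, $y_t\in\mc Y$ for all
$t$, and
\begin{align*}
\sum_{t=0}^{T-1}\|y_t-\bar y_t\|\le\kappa\sum_{t=0}^{T-1}\|e_t\| .
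\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:track}. Safety does not depend on the quality
of the plan, so it holds from the first step of learning. The constraints are
not tightened, and the reference may lie on their boundary. The constant
$\kappa$ is independent of $T$, which is essential on a single trajectory.

\subsection{Regret analysis}
\begin{theorem}{\bf\emph{(Regret over episodes)}}\label{thm:episodic}
Under Assumptions~\ref{as:lin}--\ref{as:margin}, Algorithm~\ref{alg:episodic}
is safe, and
\begin{align*}
\mc R(L,T)\le\frac{96\,\Gamma^2}{\alpha}\,dT(1+\log L)^2\quad\text{if }\alpha>0,
\qquad
\mc R(L,T)\le400\,\Gamma D\,T\sqrt{dL}\quad\text{if }\alpha=0 .
\end{align*}
\end{theorem}

Appendix~\ref{app:episodic} proves this. It uses no bound on $\phi$ or $\mu_t$
and no lower bound on a covariance. The second estimate extends the rate of
\cite{source}, in expectation, to constrained convex problems, and removes the
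logarithm and the dependence on $n$. The first shows that curvature reduces the
growth in $L$ to polylogarithmic, whichever constraints are active.

\begin{theorem}{\bf\emph{(Regret along one trajectory)}}\label{thm:single}
Let Assumptions~\ref{as:lin}--\ref{as:margin} hold with $\mu_t=\mu$ and
$T\ge2$. Suppose that $\|\phi\|\le1$, and that a number $R_\mu$ is known with
$\|\int f\,d\mu\|\le R_\mu$ whenever $|f|\le1$. Let $\iota=\log(1+TR_\mu^2)$.
If $\alpha>0$, Algorithm~\ref{alg:single} is safe and
\begin{align*}
\mc R(1,T)\le C\,\frac{\Gamma^2}{\alpha}\,d^2\iota\,(d+\iota),
\end{align*}
where $C$ is a universal constant. If $\alpha=0$, there is a safe learner with
$\mc R(1,T)\le C\,\Gamma D\sqrt{d^2\iota(d+\iota)\,T}$.
\end{theorem}

The proof is in Appendix~\ref{app:single}. We note three points. First, the
chain may be periodic, reducible or arbitrarily slow, and it may start
anywhere. Second, the benchmark is the best safe policy that knows the kernel.
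Third, dependence between observations is handled by the rank. Given all other
states, the retained outcomes are independent. Conditioning changes their laws,
but the changed laws lie in a space of dimension at most $d^2$, over which the
bias can be bounded uniformly.

\begin{theorem}{\bf\emph{(Lower bounds)}}\label{thm:lower}
(i) Consider the scalar plant $x_{t+1}=u_t$ with $\mc X=\mc U=[-1,1]$, so that
$\delta=1$. There are costs with $G\le5$, one with $\alpha=2$ and one with
$\alpha=0$, for which every learner suffers, respectively,
\begin{align*}
\mc R(L,T)\ge\frac{d(T-1)}{12}\log\Big(1+\frac L{2d}\Big),\qquad
\mc R(L,T)\ge\frac{T-1}{8}\sqrt{dL}\quad(L\ge d)
\end{align*}
in some environment satisfying Assumption~\ref{as:lin}. In the setting of
Theorem~\ref{thm:single} with $R_\mu=\sqrt d$ and $T>d$, the corresponding
bounds on $\mc R(1,T)$ are $\frac d{12}\log(1+\frac{T-1}{2d})$ and
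$\frac18\sqrt{d(T-1)}$.

(ii) For each $k\ge10$ there is a problem with $n=m=4k$, $d=1$, $T=2$,
$\|A\|,\|B\|\le1$, $D\le2$, $G\le7$ and $\alpha=2$, which satisfies
Assumption~\ref{as:margin} with $\delta=0$, and for which every safe learner
has worst-case regret at least $L/2$ when $L\le k/4$.
\end{theorem}

See Appendix~\ref{app:lower}. By part (i), the rates of
Theorem~\ref{thm:episodic} are, up to one logarithm, already forced by a scalar
plant with no memory. By part (ii), Assumption~\ref{as:margin} cannot be
weakened to controlled invariance.

\section{Examples}\label{sec:examples}
\paragraph{Energy storage}
Let $x_{t+1}=\rho x_t+u_t$ with $0<\rho\le1$, $\mc X=[0,1]$ and
$\mc U=[-\delta,\delta]$, where $\delta\le1/2$. Moving $\rho x$ to the nearest
point of $[\delta,1-\delta]$ verifies Assumption~\ref{as:margin}. For a bounded
net load $s$, take $c=(s+u)^2+\beta_1(x-\frac12)^2+\beta_2|u|$ with $\beta_1>0$
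and $\beta_2\ge0$. By Theorem~\ref{thm:single}, the total expected cost of not
knowing the load model over $T$ steps of service is $O(d^3\iota^2)$.

\paragraph{Quadratic costs with a singular state weight}
Let $w=0$, and let the cost be $x^\T Wx+u^\T Ru$ plus terms affine in $(x,u)$
with bounded coefficients. Suppose $W\succeq0$, $R\succ0$ and $(A,W^{1/2})$ is
detectable. Choose $H$ and a quadratic norm $\|\cdot\|_S$ in which $A-HW^{1/2}$
is a strict contraction. Then, for some $\rho<1$ and $\beta>0$,
\begin{align*}
\|Ax+Bu\|_S^2\le\rho\|x\|_S^2+\beta(x^\T Wx+u^\T Ru).
\end{align*}
Add $(\|x\|_S^2-\|Ax+Bu\|_S^2)/(2\beta)$ to each stage cost, omitting the
negative term at the last stage. Every stage becomes strongly convex, and the
total changes only by $\|x_0\|_S^2/(2\beta)$. This standard rotation of the
cost leaves the regret unchanged, so the polylogarithmic bounds apply.

\paragraph{A failure of LSVI}
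We adapt an example from \cite{ssss}. Let $T=2$, $x_0=0$, $x_{t+1}=u_t$, and
let $\mc X=\mc U$ be the unit ball. Let $s_0$ be uniform on $\{-1,0,1\}$ with
$\phi(s_0)=(1,s_0)$, and let $s_1$ be independent and uniform on $\{0,1\}^n$.
Take $c_0=\|y\|^2/100$ and $c_1=\|y\|^2/100+\sum_js_{1,j}x_j^2$. The optimal
input is zero.

After $L$ episodes, the least-squares weights at $s_0=1$ sum to one, and the
total weight of the episodes with $s_0=-1$ tends to $-1/6$. If $n\ge L2^L$,
then with probability at least $1-e^{-L}$ some coordinate of $s_1$ equals one
in exactly those episodes. In that coordinate the fitted $Q$-function has a
quadratic coefficient close to $1/50-1/6<0$. The greedy input therefore has
norm one and loses at least $1/2$. For the same problem,
Theorem~\ref{thm:episodic} gives total regret $O(\log^2L)$ for every $n$.

\section{Conclusion}
A constrained linear plant in a linear Markov environment can be controlled
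safely with polylogarithmic regret against the optimal policy, provided the
costs are strongly convex and the state set has an invariance margin. This
holds in any plant dimension, and it needs neither resets nor mixing. Three
questions remain open here: whether the second logarithm in
Theorem~\ref{thm:episodic} is needed, whether $d^3$ in
Theorem~\ref{thm:single} can be lowered to $d$, and for which plants these
rates can be attained in polynomial time.

\appendices

\section{Proof of Theorem \ref{thm:plan}}\label{app:plan}
The defect is affine in the plan, so $J$ is convex. The bound
$\|g_\psi\|\le\Gamma$ follows from $\|p\|\le\kappa G$.

A deterministic safe policy defines a plan with zero defects, and a randomized
policy is a mixture of deterministic ones. Hence $\inf J\le V^*$. Conversely,
by Theorem~\ref{thm:track} and the Lipschitz property, tracking $\psi$ is safe
and has expected cost at most $J(\psi)$. (Appendix~\ref{app:track} does not use
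the present theorem.)

Let $e'$ be the defect of $\psi'$. By the definition of $p$,
\begin{align*}
\kappa G\|e(h_t)\|-\kappa G\|e'(h_t)\|\le\ip{p(h_t)}{e(h_t)-e'(h_t)}
=\ip{p(h_t)}{(\psi_x-\psi_x')(h_t)}-\ip{E^\T p(h_t)}{(\psi-\psi')(h_{t-1})},
\end{align*}
where the last term is absent for $t=0$. Add \eqref{eq:convex}, sum over $t$,
and condition the last term on $h_{t-1}$. This gives \eqref{eq:split}.

The same computation proves convexity and \eqref{eq:split} for a segment of
Algorithm~\ref{alg:single}, with all sums restricted to the segment. It uses
that $p=0$ at the first time of the segment and beyond its end. \hfill$\square$

\section{Proof of Theorem \ref{thm:track}}\label{app:track}
The set $\mc Z$ lies in a translate of $\mc X$, so its diameter is at most $D$,
and $\delta\le D$. Also $\hat x_t\in\mc X$, because $E\bar y_{t-1}\in\mc Z$. We
show by induction that
\begin{align}\label{eq:inv}
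x_t=(1-\theta)\hat x_t+\theta r\quad\text{for some }r\in\mc X,\qquad
\theta=\theta_{t-1}/(1+\varepsilon).
\end{align}
This holds at $t=0$. Assume it at time $t$, and note that $\theta\le\theta_t$.

If $\theta_t=0$, then $x_t=\hat x_t$, $u_t=\bar u_t$ and $Ae_t=0$. So
$Ey_t=E\bar y_t\in\mc Z$, and \eqref{eq:inv} holds at $t+1$.

If $\theta_t>0$, then
$r_t=\hat x_t+(\theta/\theta_t)(r-\hat x_t)\in\mc X$, so $u_t$ is well defined.
In both cases
\begin{align}\label{eq:mix}
y_t=(1-\theta_t)(\hat x_t,\bar u_t)+\theta_t(r_t,u^\circ(r_t))
\in\mc X\times\mc U .
\end{align}
For $\theta_t>0$ this gives
\begin{align*}
Ey_t=(1-\theta_t)E\bar y_t+\theta_tz,\qquad
z=Ar_t+Bu^\circ(r_t)-\frac{1-\theta_t}{\theta_t}Ae_t .
\end{align*}
The last term vanishes if $\theta_t=1$. Otherwise
$\theta_t\ge2\|A\|\|e_t\|/\delta$, and its norm is at most $\delta/2$. Thus the
ball of radius $\delta/2$ around $z$ lies in $\mc Z$, and so does
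$z'=z+\varepsilon(z-E\bar y_t)$. Substituting,
\begin{align*}
Ey_t=\Big(1-\frac{\theta_t}{1+\varepsilon}\Big)E\bar y_t
+\frac{\theta_t}{1+\varepsilon}\,z'\in\mc Z .
\end{align*}
Hence $y_t\in\mc Y$. Adding $w(s_{t+1})$ gives \eqref{eq:inv} at $t+1$.

By \eqref{eq:mix}, $\|y_t-\bar y_t\|\le\|e_t\|+\theta_tD$. Summing the
recursion for $\theta_t$ gives
\begin{align*}
\sum_t\theta_t\le\Big(1+\frac1\varepsilon\Big)\frac{2\|A\|}\delta\sum_t\|e_t\|
\le\frac{6\|A\|D}{\delta^2}\sum_t\|e_t\| ,
\end{align*}
which proves the bound. \hfill$\square$

\section{Proof of Theorem \ref{thm:episodic}}\label{app:episodic}
We need two lemmas. The first is deterministic.

\begin{lemma}{\bf\emph{(Delayed leader)}}\label{lem:ftl}
Let $v_j$ follow \eqref{eq:update}, and let
$M_j=\|\hat g_j\|+(\sigma_j-\sigma_{j-1})D$. For every $N$ and $y\in\mc Y$,
\begin{align*}
\sum_{j=1}^N\Big[\ip{\hat g_j}{v_j-y}
-\frac{\sigma_j-\sigma_{j-1}}2\|v_j-y\|^2\Big]
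\le2\sum_{j=1}^N\frac{M_j^2}{\sigma_j}.
\end{align*}
\end{lemma}
\begin{proof}
Let $f_j(y)=\ip{\hat g_j}{y-v_j}+\frac12(\sigma_j-\sigma_{j-1})\|y-v_j\|^2$ and
$F_j=\sum_{i\le j}f_i$, with $F_{-1}=F_0=0$ and $M_0=0$. Then
$\|\nabla f_j\|\le M_j$ on $\mc Y$, the function $F_j$ is $\sigma_j$-strongly
convex, and $v_{j+2}$ minimizes $F_j$ on $\mc Y$. Induction on $N$ gives
$\sum_{j\le N}f_j(v_{j+2})\le F_N(v_{N+2})\le F_N(y)$. The optimality
conditions for $v_{j+2}$ and $v_j$ give
\begin{align*}
\sigma_j\|v_j-v_{j+2}\|^2\le\ip{\nabla F_j(v_j)}{v_j-v_{j+2}}
\le\ip{\nabla(F_j-F_{j-2})(v_j)}{v_j-v_{j+2}} .
\end{align*}
So $\|v_j-v_{j+2}\|\le(M_{j-1}+M_j)/\sigma_j$. Since $f_j(v_j)=0$, we obtain
$-F_N(y)\le\sum_jM_j(M_{j-1}+M_j)/\sigma_j$. Now use
$2M_jM_{j-1}\le M_j^2+M_{j-1}^2$ and $\sigma_j\ge\sigma_{j-1}$.
\end{proof}

\begin{lemma}{\bf\emph{(Covering probability)}}\label{lem:cover}
If $\phi_0,\dots,\phi_k\in\real^d$ are i.i.d., then $\phi_1,\dots,\phi_k$ fail
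to cover $\phi_0$ with probability at most $2d/(k+1)$.
\end{lemma}
\begin{proof}
Let $\Lambda=\sum_{i=0}^k\phi_i\phi_i^\T$ and $l_i=\phi_i^\T\Lambda^+\phi_i$.
Then $\sum_il_i\le d$ and $\phi_i\phi_i^\T\preceq l_i\Lambda$. If $l_i\le1/2$,
then $\phi_i\phi_i^\T\preceq\Lambda-\phi_i\phi_i^\T$. So at most $2d$ of the
vectors are not covered by the others, and the claim follows by symmetry.
\end{proof}

\emph{Step 1: reduction to one history.}
Safety follows from Theorem~\ref{thm:track}. The plan $\psi^\ell$ depends only
on earlier episodes, so episode $\ell$ has expected cost at most
$\E J(\psi^\ell)$. Fix a plan $\psi'$ and a stage $t$. Let $h$ be a stage-$t$
history drawn independently of the data, let $s$ be its last state, and let
$y=\psi'(h)$. Put
\begin{align*}
\Delta=\sum_{\ell=1}^L\Big[\ip{g_{\psi^\ell}(h)}{\psi^\ell(h)-y}
-\tfrac\alpha2\|\psi^\ell(h)-y\|^2\Big].
\end{align*}
By Theorem~\ref{thm:plan}, it suffices to bound $\E\Delta$ uniformly in $t$ and
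$\psi'$, and to multiply by $T$.

\emph{Step 2: unbiased estimates.}
Extend the episodes to an infinite i.i.d.\ sequence. By Lemma~\ref{lem:cover},
all batches of $h$ are almost surely finite. Let $\mc B_N$ be the batch that
contains $L$. In the definitions of $n_N$, $\sigma_N$ and $\hat g_N$, keep only
its episodes up to $L$. This does not affect $v_1,\dots,v_N$.

Let $\E'$ denote expectation given $h$ and all stage-$t$ states
$(s^\ell_t)_{\ell\ge1}$. Under this conditioning the batches and weights are
fixed, the episodes remain independent, and
$s^i_{t+1}\sim\PP_t(\cdot\,|\,s^i_t)$. The plans $\psi^\ell$ with
$\ell\in\mc B_j$ are determined by the episodes before $\mc B_{j+1}$. Given
those episodes, \eqref{eq:transfer} and \eqref{eq:cover} show that $\hat g_j$
has mean $\sum_{\ell\in\mc B_j}g_{\psi^\ell}(h)$. Its random part is a sum of
independent vectors of norm at most $|a_i|n_j\Gamma$, so its total variance is
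at most $n_j^2\Gamma^2$. Hence $\E'\|\hat g_j\|^2\le2n_j^2\Gamma^2$.

Both choices of $\sigma_j$ satisfy $(\sigma_j-\sigma_{j-1})D\le2n_j\Gamma$, so
$\E'M_j^2\le12n_j^2\Gamma^2$. Let $S_j=\sum_{i\le j}n_i^2$.
Lemma~\ref{lem:ftl} gives
\begin{align}
\E'\Delta&\le\frac{24\Gamma^2}\alpha\sum_{j\le N}\frac{n_j^2}{n_1+\dots+n_j}
&&(\alpha>0),\label{eq:sc}\\
\E'\Delta&\le\frac{\sigma_ND^2}2+24\Gamma D\sum_{j\le N}\frac{n_j^2}{\sqrt{S_j}}
\le49\,\Gamma D\sqrt{S_N}&&(\alpha=0).\label{eq:cv}
\end{align}

\emph{Step 3: batch lengths.}
Let $k_\ell\in\{1,\dots,\ell\}$ be the position of episode $\ell$ in its batch,
so that $n_j^2\le2\sum_{\ell\in\mc B_j}k_\ell$. Let $q_k(s)$ be the probability
that $k$ independent stage-$t$ features fail to cover $\phi(s)$, with $q_0=1$.
If $k_\ell>k\ge1$, then episodes $\ell-k,\dots,\ell-1$ fail to cover $\phi(s)$.
Together with Lemma~\ref{lem:cover}, this gives
\begin{align*}
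\E[k_\ell\,|\,s]\le\sum_{k=0}^{\ell-1}q_k(s),\qquad \E q_k(s)\le\frac{2d}{k+1}.
\end{align*}
For $\alpha>0$, \eqref{eq:sc} now yields
\begin{align*}
\E\Delta\le\frac{48\Gamma^2}\alpha\sum_{\ell\le L}\frac{\E k_\ell}{\ell}
\le\frac{96\Gamma^2}\alpha\,d(1+\log L)^2 .
\end{align*}

For $\alpha=0$, let $k^*(s)$ be the least $k$ with $q_k(s)\le1/2$. A list fails
to cover only if all its sublists fail, so
$q_k(s)\le2^{-\lfloor k/k^*\rfloor}$. Thus $\E[k_\ell\,|\,s]\le2k^*$ and
$\E[S_N\,|\,s]\le4Lk^*$. Markov's inequality applied to
$q_{\lfloor r\rfloor}(s)$ gives $\PP(k^*>r)\le4d/r$ for all real $r>0$.
Therefore
\begin{align*}
\E\sqrt{k^*}\le\int_0^\infty\min\{1,4d/a^2\}\,da=4\sqrt d .
\end{align*}
By Jensen's inequality $\E\sqrt{S_N}\le8\sqrt{dL}$, and \eqref{eq:cv} gives
$\E\Delta\le392\,\Gamma D\sqrt{dL}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:single}}\label{app:single}
Here $C$ denotes universal constants. We write $\phi_i=\phi(s_i)$,
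$\lambda=R_\mu^{-2}$ and $\beta=d(d+\iota)$. Taking $f=1$ shows $R_\mu\ge1$, so
$\iota\ge\max\{1,\log T\}$. Also $\log\det(\Lambda_t/\lambda)\le d\iota$ for all
$t$. We use the following published inequality.

\begin{lemma}{\bf\emph{(Self-normalized bound \cite[Theorem 1]{aps})}}
\label{lem:aps}
Let $(\mc F_r)$ be a filtration. Let $X_r\in\real^d$ be
$\mc F_{r-1}$-measurable, and let $\xi_r$ be $\mc F_r$-measurable with
$\E[e^{a\xi_r}|\mc F_{r-1}]\le e^{a^2/2}$ for all real $a$. Put
$V_r=\lambda I_d+\sum_{j\le r}X_jX_j^\T$. With probability at least $1-\eta$,
for all $r$,
\begin{align*}
\Big\|\sum_{j\le r}X_j\xi_j\Big\|_{V_r^{-1}}^2
\le\log\det(V_r/\lambda)+2\log(1/\eta).
\end{align*}
\end{lemma}

\emph{Step 1: the law of a state given its two neighbors.}
Let $\nu=\sum_j|\mu_j|$ be the sum of the total variations of the coordinates
of $\mu$. Let $\dot\mu=d\mu/d\nu$ and $P(s,s')=\phi(s)^\T\dot\mu(s')$. The
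range of $\phi$ has a countable dense subset. We may therefore set $\dot\mu=0$
on a $\nu$-null set so that $P\ge0$ everywhere. Define
\begin{align*}
Q_{s,s''}(ds')=\frac{P(s,s')P(s',s'')\,\nu(ds')}{P_2(s,s'')},\qquad
P_2(s,s'')=\int P(s,s')P(s',s'')\,\nu(ds'),
\end{align*}
with $Q_{s,s''}=0$ when $P_2(s,s'')=0$. For bounded $f$, let
$(Qf)(s,s'')=\int f\,dQ_{s,s''}$. This function depends on $f$ only through the
$d\times d$ matrix $\int f\,\dot\mu\,\phi^\T d\nu$, and it does so linearly.
Hence $\mc V=\{Qf\}$ is a vector space of dimension at most $d^2$, and
$\|Qf\|_\infty\le\|f\|_\infty$.

The unit ball $\mc V_1$ of $(\mc V,\|\cdot\|_\infty)$ has a $\frac12$-net
$\mc N\subset\mc V_1$ with $|\mc N|\le5^{d^2}$. The supremum of any seminorm
over $\mc V_1$ is at most twice its maximum over $\mc N$.

Fix a deterministic time $\tau$. Call the states $s_{i+1}$ with
$i\in\mc I_\tau$ the \emph{outcomes}. Let $\mc G_\tau$ be generated by all
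coins, by $x_0$, and by all states up to time $\tau$ other than the outcomes.
No two elements of $\mc I$ are adjacent. Consequently:
\begin{itemize}
\item The states $s_\tau$, $s_i$ for $i\in\mc I$ with $i\le\tau$, and $s_{i+2}$
for $i\in\mc I_\tau$ are $\mc G_\tau$-measurable. So are $\Lambda_\tau$, the
event $\mc A_\tau$ that a segment starts at $\tau$, and the set of histories of
that segment.
\item The density of the path is a product of factors $P(s_j,s_{j+1})$, none of
which contains two outcomes. So, given $\mc G_\tau$, the outcomes are
independent with laws $Q_i:=Q_{s_i,s_{i+2}}$. The future after $\tau$ is
independent of them and is the Markov chain started at $s_\tau$.
\end{itemize}

\emph{Step 2: a good event.}
For $F\in\mc V$, let $\xi_i(F)=F(s_i,s_{i+2})-\E[F(s_i,s_{i+2})\,|\,s_i]$.
Condition on the coins and list $\mc I$ as $i_1<i_2<\cdots$. Since
$i_r+2\le i_{r+1}$, Lemma~\ref{lem:aps} applies to each $F\in\mc N$, with
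$X_r=\phi_{i_r}$ and $\mc F_{r-1}=\sigma(s_0,\dots,s_{i_r})$. Its moment
condition holds by Hoeffding's lemma. Take $\eta=5^{-d^2}/T$ and a union bound.
With probability at least $1-1/T$, the events
\begin{align*}
\mc E_\tau=\Big\{\sup_{F\in\mc V_1}\Big\|\sum_{i\in\mc I_\tau}\phi_i\,\xi_i(F)
\Big\|^2_{\Lambda_\tau^{-1}}\le C\beta\Big\}
\end{align*}
hold for all $\tau$. Each $\mc E_\tau$ is $\mc G_\tau$-measurable.

\emph{Step 3: bias and variance.}
Fix a value of $\mc G_\tau$ in $\mc A_\tau\cap\mc E_\tau$. In this step and the
next, expectations are conditional on it. Fix a history $h$ of the segment with
last state $s$, and let $b=\|\phi(s)\|^2_{\Lambda_\tau^{-1}}$. The weights of
Algorithm~\ref{alg:single} satisfy
\begin{align*}
\sum_ia_i^2\le b,\qquad
\sum_ia_i\phi_i=\phi(s)-\lambda\Lambda_\tau^{-1}\phi(s).
\end{align*}
For $k\le T$, let $\chi_i=2T/(2T-k+1)$ if the label of $i$ is at least $k$, and
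$\chi_i=0$ otherwise. These variables are independent, have mean one, and lie
in $[0,2]$. Define
\begin{align*}
\epsilon_k=\sup_{|f|\le1}\Big|\sum_{i\in\mc I_\tau}a_i\chi_i\int f\,dQ_i
-\int f\,d\PP(\cdot\,|\,s)\Big| .
\end{align*}
For $F=Qf$ we have $\E[F(s_i,s_{i+2})\,|\,s_i]=\phi_i^\T\int f\,d\mu$ under the
original law of the chain. The expression inside the absolute value therefore
equals
\begin{align*}
\sum_ia_i(\chi_i-1)F(s_i,s_{i+2})
+\phi(s)^\T\Lambda_\tau^{-1}\sum_i\phi_i\,\xi_i(F)
-\lambda\phi(s)^\T\Lambda_\tau^{-1}\!\int f\,d\mu .
\end{align*}
In absolute value, the second term is at most $\sqrt{C\beta b}$ on
$\mc E_\tau$, and the third is at most $\sqrt{\lambda b}\,R_\mu=\sqrt b$. For
fixed $F\in\mc N$, Hoeffding's inequality shows that the square of the first
term exceeds $r$ with probability at most $2e^{-r/(2b)}$. Its squared supremum
over $\mc V_1$ thus has mean at most $8b(1+\log(2|\mc N|))$. Hence
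\begin{align}\label{eq:eps}
\E\,\epsilon_k^2\le C\beta b .
\end{align}

Let $\mc H_k$ record which indices have each label below $k$, together with
their outcomes. The whole plan $\psi^k$ is $\mc H_k$-measurable. Given
$\mc H_k$, the remaining labels and outcomes are independent. Each label is
uniform on $\{k,\dots,2T\}$, and each outcome has law $Q_i$. Let $p$ be the
costate of $\psi^k$, and let $\mathbf f=E^\T p(h,\cdot)$, so that
$\|\mathbf f\|\le\Gamma$. The sum
$2T\sum_{i:\,\text{label }k}a_i\mathbf f(s_{i+1})$ has conditional mean
$\sum_ia_i\chi_i\int\mathbf f\,dQ_i$. Its conditional total variance is at most
$4T^2\Gamma^2b/(2T-k+1)$. Testing against unit vectors, we conclude that
\begin{align}\label{eq:bv}
\big\|\E[\hat g_k|\mc H_k]-g_{\psi^k}(h)\big\|\le\Gamma\epsilon_k,\qquad
\E\big\|\hat g_k-\E[\hat g_k|\mc H_k]\big\|^2\le4T\Gamma^2b .
\end{align}

\emph{Step 4: regret at one history.}
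For fixed $y\in\mc Y$, let
\begin{align*}
\Delta(h)=\frac1T\sum_{k=1}^T\Big[\ip{g_{\psi^k}(h)}{v_k-y}
-\tfrac\alpha2\|v_k-y\|^2\Big].
\end{align*}
By \eqref{eq:eps}, \eqref{eq:bv} and $\alpha D\le2\Gamma$, we have
$\E M_k^2\le C\Gamma^2(1+\beta b+Tb)$. The bias is absorbed using
\begin{align*}
\Gamma\epsilon_k\|v_k-y\|\le\Gamma^2\epsilon_k^2/\alpha
+\tfrac\alpha4\|v_k-y\|^2 .
\end{align*}
Lemma~\ref{lem:ftl} with $\sigma_k=\alpha k/2$, together with
$\sum_{k\le T}1/k\le\min\{T,2\iota\}$, gives
\begin{align*}
\E\Delta(h)\le\frac1{\alpha T}\sum_{k=1}^T
\Big[\frac{4\E M_k^2}k+\Gamma^2\E\epsilon_k^2\Big]
\le\frac{C\Gamma^2}\alpha\Big(\frac\iota T+\beta b\Big).
\end{align*}
We also have $\Delta(h)\le\Gamma^2/(2\alpha)$ surely. So, for every value of
$\mc G_\tau$ in $\mc A_\tau$,
\begin{align}\label{eq:node}
\E[\Delta(h)\,|\,\mc G_\tau]\le\Phi_\tau(s):=\frac{C\Gamma^2}\alpha
\Big(\frac\iota T+\beta\min\big\{1,\|\phi(s)\|^2_{\Lambda_\tau^{-1}}\big\}
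+\mathbf 1_{\mc E_\tau^c}\Big).
\end{align}

\emph{Step 5: summing over segments.}
Let $J_\tau$ be the objective \eqref{eq:J} of the segment. It is determined by
$\mc G_\tau$. Given $\mc G_\tau$, the future is independent of the outcomes and
labels. Hence convexity, \eqref{eq:split} and \eqref{eq:node} give, for every
fixed plan $\psi'$,
\begin{align}\label{eq:seg}
\E[J_\tau(\bar\psi)\,|\,\mc G_\tau]\le J_\tau(\psi')
+\E\Big[\sum_{t\in\text{segment}}\Phi_\tau(s_t)\,\Big|\,\mc G_\tau\Big].
\end{align}
Run any deterministic safe policy on the same path. Given the coins and the
entire past up to $\tau$, its behavior on the segment is a plan with zero
defects, and its expected cost there is $J_\tau$ of that plan. This plan may
depend on the outcomes. However, \eqref{eq:seg} holds for all $\psi'$, and only
one of its terms involves $\psi'$. We may therefore average that term, and
replace it by the policy's expected segment cost given $\mc G_\tau$.

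The concatenated reference has one additional defect, of norm at most $D$, at
each segment start. There are at most $1+d\iota/\log2\le3d\iota$ segments.
Multiply \eqref{eq:seg} by $\mathbf 1_{\mc A_\tau}$, sum over $\tau$, and apply
Theorem~\ref{thm:track}, which also gives safety. If $\tau(t)$ denotes the
start of the segment containing $t$, we obtain
\begin{align}\label{eq:total}
\mc R(1,T)\le3\kappa GD\,d\iota+\E\sum_{t<T}\Phi_{\tau(t)}(s_t).
\end{align}

Since $\Lambda_t\succeq\Lambda_{\tau(t)}$ and
$\det\Lambda_t\le2\det\Lambda_{\tau(t)}$, we have
$\Lambda_t\preceq2\Lambda_{\tau(t)}$. The number
$\|\phi_t\|^2_{\Lambda_t^{-1}}$ depends only on the path and on
$\omega_0,\dots,\omega_{t-1}$. It is thus independent of the event
$\{t\in\mc I\}$, which has probability $1/4$. For $t\in\mc I$, the set
$\mc I_t$ consists of all earlier elements of $\mc I$. Using
$\min\{1,a\}\le2\log(1+a)$ and telescoping determinants,
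\begin{align*}
\E\sum_{t<T}\min\big\{1,\|\phi_t\|^2_{\Lambda_{\tau(t)}^{-1}}\big\}
\le8\,\E\sum_{t\in\mc I}\min\big\{1,\|\phi_t\|^2_{\Lambda_t^{-1}}\big\}
\le16\,d\iota .
\end{align*}
By Step 2, the indicators $\mathbf 1_{\mc E^c_{\tau(t)}}$ have total
expectation at most one. Finally, $\kappa GD\le2\Gamma^2/\alpha$. So
\eqref{eq:total} is at most $C\Gamma^2\beta d\iota/\alpha$, as claimed.

\emph{Step 6: the case $\alpha=0$.}
Put $\alpha'=(\Gamma/D)\sqrt{\beta d\iota/T}$. If $\alpha'>G/D$, every safe
policy has regret at most $GDT\le\Gamma D\sqrt{\beta d\iota T}$. Otherwise, run
Algorithm~\ref{alg:single} on the costs
$c_t+\frac{\alpha'}2\|y-y^\circ\|^2$. Their subgradients have norm at most
$2G$, and they change total costs by at most $\alpha'D^2T/2$. The regret is
then at most
$C\Gamma^2\beta d\iota/\alpha'+\alpha'D^2T/2\le C\,\Gamma D\sqrt{\beta d\iota T}$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
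\emph{Part (i).}
Let $s=(i,z)\in\{1,\dots,d\}\times\{0,1\}$, and let $\phi(s)$ be the $i$-th
basis vector. The indices $i_t$ are i.i.d.\ uniform, $z_0=0$, and $z_{t+1}$ is
Bernoulli with mean $\vartheta_{t,i_t}$. We draw the parameters
$\vartheta_{t,i}$ independently from a prior and bound the average regret. Fix
$t\le T-2$ and an episode $\ell$, and write $\vartheta=\vartheta_{t,i_t}$. The
number $N$ of earlier observations of this parameter is independent of
$\vartheta$ and has mean $(\ell-1)/d$.

For $\alpha=2$, take $c=(x-z)^2+u^2$ and the uniform prior on $[0,1]$. The
input $u_t$ contributes $u_t^2+\E(u_t-z_{t+1})^2$ to the cost, which exceeds
its minimum by $\frac12(2u_t-\vartheta)^2$. The expected posterior variance
after $N$ observations is $1/(6(N+2))$. By Jensen's inequality, the expected
excess is at least $d/(12(\ell-1+2d))$. Summing over $\ell$ and $t$ gives the
first bound.

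For $\alpha=0$, take $c=x(1-2z)$ and $\vartheta=(1+\zeta\epsilon)/2$, where
$\zeta$ is a uniform sign and $\epsilon=\frac14\sqrt{d/L}$. The excess cost of
$u_t$ is $\epsilon(1-\zeta u_t)$. The Kullback--Leibler divergence between the
two signs is at most $4\epsilon^2$ per observation. Pinsker's inequality gives
$\E[\zeta u_t]\le\E\sqrt{2\epsilon^2N}\le1/2$. The regret is thus at least
$(T-1)L\epsilon/2$, which is the second bound.

For one trajectory, let $\vartheta_{t,i}=\vartheta_i$. At time $t\le T-2$ the
count $N$ has mean $t/d$. The same sums apply, with $L$ replaced by $T-1$ and
without the sum over stages.

\emph{Part (ii).}
Write $x=(x',x'')$ and $u=(u',u'')$. Each block is indexed by the pairs
$(i,\pm)$ with $i\le k$, and $\mathbf e_s$ denotes the basis vector of the pair
$s$. Let $\mc X=[0,1/k]^{4k}$, and let $\mc U$ consist of the $u\ge0$ with
$u'_{i,+}+u'_{i,-}\le1/k$ for all $i$ and $\|u''\|_1\le1$. Take $x_0=0$ and
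\begin{align*}
x'_{t+1}=u'_t,\qquad x''_{t+1}=x'_t-u''_t/k,\qquad
c=\|x\|^2+\|u'\|^2+\|u''-2\mathbf e_s\|^2 .
\end{align*}
The input $u=0$ keeps the state in $\mc X$, and the stated constants follow
directly. Let $s_0$ and $s_2$ be a fixed pair. Let $s_1=(i,\zeta_i)$, with $i$
uniform and $\zeta\in\{\pm\}^k$ unknown. Then $d=1$. Safety forces $u''_0=0$
and $u''_1\le ku'_0$ coordinatewise.

A controller that knows $\zeta$ can play
$u'_0=k^{-1}\sum_i\mathbf e_{(i,\zeta_i)}$, $u'_1=0$ and
$u''_1=\mathbf e_{s_1}$. Hence $V^*\le5+2/k$.

Now draw $\zeta$ uniformly. In each of the first $k/4$ episodes, the index $i$
has been seen before with probability at most $1/4$. If it has not, then
$\zeta_i$ is independent of $u'_0$, and coordinate $s_1$ of $ku'_0$ has mean at
most $1/2$. So coordinate $s_1$ of $u''_1$ has mean at most $5/8$. By Jensen's
inequality the expected cost of the episode is at least $4+(11/8)^2$. For
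$k\ge10$ this exceeds $V^*$ by more than $1/2$. \hfill$\square$

\end{document}
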